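# The Exact Price of Learning With Selected Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning with selected features (LSF) deletes the penalty from kernel-based regularized least squares (RLS) and runs ordinary least squares on a few kernel translates. This article determines how much the deletion can cost on an individual problem. For every kernel, design, target, and noise level, LSF with volume-sampled centers has at most twice the risk of optimally tuned RLS. A deterministic selection attains the factor 4 for all targets at once. Both constants are optimal. RLS is also the strongest comparator possible: LSF matches a spectral algorithm up to a constant on all problems if and only if RLS does. For random design, an oracle inequality with leading constant 2 is proved for every distribution with bounded outputs and every regularization parameter.**

***Index Terms*—Computational regularization, learning theory, regularized least squares (RLS), selected features, volume sampling.**

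## I. Introduction

A kernel estimator trained on $m$ samples usually has $m$ terms, which is a burden when $m$ is large. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be the sample and $K$ a Mercer kernel on a compact set $\mathcal X$. Write $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. RLS is given by

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

Nyström regularization [1], [2], [20] restricts (1) to the span of a few translates and keeps the penalty. Lin, Fang, and Chang [14] proposed to drop the penalty as well. With centers indexed by $S\subseteq\{1,\dots,m\}$, their LSF estimator is

$$f_{\mathbf z,S}=\arg\min_{f\in\operatorname{span}\{K_{x_j}:\,j\in S\}}\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2.\tag{2}$$

Their thesis is that the number of well-chosen centers can do the work of $\lambda$. Its theoretical support in [14] is a worst-case rate over a Hölder class, with a logarithmic factor, for very flat radial kernels. A rate does not say how (1) and (2) compare on a given problem. We therefore ask:

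*If the centers are selected as well as possible, by what factor can deleting the penalty increase the risk?*

It is not evident that the factor is finite. RLS shrinks each eigendirection of the kernel matrix by its own amount, whereas LSF can only keep or discard columns, and each column mixes the eigendirections. In fact, LSF cannot keep up with spectral cut-off or gradient flow. Against RLS, the question has an exact answer. The contributions are threefold.

1. The factor is 2 for randomized selection and 4 for deterministic selection that does not use the outputs. Nothing is assumed about the spectrum, the inputs, or the target.
2. The spectral algorithms that LSF matches up to a constant are exactly those that RLS matches. This gives a precise meaning to the claim that the two kinds of regularization play the same role.
3. The constant 2 carries over to the generalization error of the clipped estimator, with an explicit remainder.

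Section II describes the selection rules, and Section III states the results. Section IV compares them with earlier work. Section V computes the extremal examples, and Section VI concludes. Proofs are in the appendices.

## II. Selecting the Features

Let $\mathbf K=(K(x_i,x_j))_{i,j=1}^m$. For a matrix $B$, let $B_S$ consist of the columns indexed by $S$. Empty determinants equal 1, and $f_{\mathbf z,\emptyset}=0$. Put

$$A=\frac{\mathbf K}{m\lambda},\qquad H_\lambda=A(I+A)^{-1},\qquad D(\lambda)=\operatorname{tr}H_\lambda^2 .$$

The fitted values of (1) are $H_\lambda\mathbf y$. Those of (2) are $P_S\mathbf y$, where $P_S$ is the orthogonal projector onto the range of $\mathbf K_S$.

The first rule is volume sampling [7], applied to the design matrix of LSF. Its only parameter is the number of centers.

**Algorithm 1** LSF With Volume-Sampled Centers

> **Input:** The sample and an integer $0\le n\le\operatorname{rank}\mathbf K$.
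>
> **Step 1:** Draw $S$ with $|S|=n$ from the law $\nu_n(S)\propto\det(\mathbf K_S^T\mathbf K_S)$.
>
> **Step 2:** Solve (2).
>
> **Output:** $f_{\mathbf z,S}$.

The design matrix has full column rank with probability one, so the singular case discussed in [14, Sec. IV] does not occur. To compare with RLS at a given $\lambda$, we use the following law on subsets of all sizes:

$$\nu^\lambda(S)=\frac{\det(A_S^TA_S)}{\det(I+A^2)}.\tag{3}$$

Conditioned on $|S|=n$, it is $\nu_n$. Thus (3) is Algorithm 1 with a random $n$.

The second rule is deterministic. Let $\mathbf e_j$ denote the coordinate vectors.

**Algorithm 2** LSF With Pivoted Centers

> **Input:** The sample, $\lambda>0$, and $\beta>1$.
>
> **Step 1:** Set $n=\lfloor\beta D(\lambda)\rfloor$, $W=\beta H_\lambda^2/(n+1)$, and $S=\emptyset$.
>
> **Step 2:** Repeat the following $n$ times. Set $Z=W(I-W)^{-1}$, and leave the loop if $Z=0$. Among the indices with $Z_{jj}>0$, add to $S$ one that maximizes $(Z^2)_{jj}/Z_{jj}$. Replace $W$ by $Z-Z\mathbf e_j\mathbf e_j^TZ/Z_{jj}$.
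>
> **Step 3:** Solve (2).
>
> **Output:** $f_{\mathbf z,S}$.

Neither selection looks at the outputs. In both algorithms, the final fit uses no penalty, weights, or spectral truncation.

## III. Theoretical Behaviors

### A. The Two Constants

First let the inputs be fixed. Suppose that $y_i=f_\rho(x_i)+\epsilon_i$, where the $\epsilon_i$ are uncorrelated with mean zero and variance $\sigma^2$. With $\mathbf f=(f_\rho(x_i))_{i=1}^m$, the risk of the fitted values $T\mathbf y$ is

$$\mathcal R(T)=\frac1mE\|T\mathbf y-\mathbf f\|^2=\frac1m\|(I-T)\mathbf f\|^2+\frac{\sigma^2}m\operatorname{tr}T^TT.\tag{4}$$

A *problem* is a choice of $m$, the kernel, the inputs, $\mathbf f$, and $\sigma$.

*Theorem 1:* For every problem and every $\lambda>0$,

$$E_{S\sim\nu^\lambda}\mathcal R(P_S)\le2\mathcal R(H_\lambda),\qquad E_{S\sim\nu^\lambda}|S|\le2D(\lambda).\tag{5}$$

Consequently, Algorithm 1 satisfies

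$$\min_nE_{S\sim\nu_n}\mathcal R(P_S)\le2\inf_{\lambda>0}\mathcal R(H_\lambda).\tag{6}$$

No rule for selecting centers from the sample achieves a smaller constant on all problems, even if it may use both $\mathbf y$ and $\mathbf f$.

The next theorem gives one set of centers that serves all targets. It also identifies every attainable tradeoff between bias and variance.

*Theorem 2:* Let $\alpha,\beta>1$. If $\alpha^{-1/2}+\beta^{-1/2}\le1$, then the set $S$ of Algorithm 2 satisfies

$$\|(I-P_S)\mathbf f\|^2\le\alpha\|(I-H_\lambda)\mathbf f\|^2\quad\text{for all }\mathbf f\in\mathbb R^m,\qquad|S|\le\beta D(\lambda).\tag{7}$$

If $\alpha^{-1/2}+\beta^{-1/2}>1$, there are $\mathbf K$ and $\lambda$ for which no set satisfies (7). In particular, $\beta=4$ gives

$$\mathcal R(P_S)\le4\mathcal R(H_\lambda)\quad\text{for all }\mathbf f\text{ and }\sigma,\tag{8}$$

and 4 is the best constant for a set determined by $\mathbf K$ and $\lambda$.

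With a larger constant, the dependence on $\lambda$ reduces to the choice of a stopping point.

*Corollary 1:* There is an ordering of the inputs, depending only on $\mathbf K$, such that for every $\lambda>0$ some initial segment $S$ satisfies $\mathcal R(P_S)\le9\mathcal R(H_\lambda)$ for all $\mathbf f$ and $\sigma$.

### B. Which Algorithms Can Be Matched

Call $g:[0,\infty)\to\mathbb R$ a *filter* if $\lim_{t\to0}g(t)=g(0)=0$ and $\lim_{t\to\infty}g(t)=1$. The corresponding spectral algorithm has fitted values $g(A)\mathbf y$. RLS is the case $g(t)=t/(1+t)$.

*Theorem 3:* For a filter $g$, the following statements are equivalent.

1. There is a $C$ such that $\min_S\mathcal R(P_S)\le C\,\mathcal R(g(A))$ for all problems and all $\lambda$.
2. There is a $c>0$ such that $|g(t)|\ge ct/(1+t)$ and $|1-g(t)|\ge c/(1+t)$ for all $t>0$.
3. There is a $C$ such that $\mathcal R(H_\lambda)\le C\,\mathcal R(g(A))$ for all problems and all $\lambda$.

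Statement 2 fails for spectral cut-off, $g(t)=\mathbb 1_{\{t\ge1\}}$, for gradient flow, $g(t)=1-e^{-t}$, and for twice-iterated RLS, $g(t)=1-(1+t)^{-2}$. Each of these can beat the best subset of centers by an arbitrarily large factor.

### C. Generalization Error

Now let the sample be drawn independently from a distribution $\rho$ with $|y|\le M$. Let $f_\rho$ be the regression function, $\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$, and $\pi_M$ the clipping to $[-M,M]$. Let $L_K=E[K_x\otimes K_x]$, assumed nonzero, and put

$$\mathcal N(\lambda)=\operatorname{tr}L_K(L_K+\lambda)^{-1},\qquad\mathcal N_2(\lambda)=\operatorname{tr}L_K^2(L_K+\lambda)^{-2},\qquad\eta=\frac{\kappa^2}{m\lambda}.$$

*Theorem 4:* Given the inputs, draw $S$ from (3). For every $\rho$, $m$, and $\lambda>0$, we have $E|S|\le\frac54\mathcal N(\lambda)$ and

$$E\|\pi_Mf_{\mathbf z,S}-f_\rho\|_\rho^2\le2E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2+\frac{16M^2\mathcal N(\lambda)}m.\tag{9}$$

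If the conditional variance of $y$ is a constant $\sigma^2>0$, then also

$$\frac{E\|\pi_Mf_{\mathbf z,S}-f_\rho\|_\rho^2}{E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2}\le2(1+\eta)^3\left(1+\min\left\{\frac{4M^2}{\sigma^2},\ \frac M\sigma\sqrt{\frac{\eta\,\mathcal N(\lambda)}{\mathcal N_2(\lambda)}}\right\}\right).\tag{10}$$

The last term of (9) is the usual variance term in bounds for RLS. Any bound in expectation that contains this term therefore passes to LSF with no logarithmic loss. The inputs may lie on a manifold, a case left open in [14] for centers taken from the data.

For fixed $K$ and $\rho$ and for $\lambda\le1$, the right side of (10) tends to 2 as $m\lambda^2\to\infty$, because $\mathcal N(\lambda)\le\kappa^2/\lambda$. If the $k$th eigenvalue of $L_K$ is of order $k^{-b}$ with $b>1$, then $\mathcal N/\mathcal N_2$ is bounded and $m\lambda\to\infty$ suffices. Section V-B shows that the limit 2 cannot be lowered.

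### D. Cost of the Selection

The standard sampler for (3) takes $O(m^3)$ operations [12]. A preliminary subsampling avoids this cost. Suppose that we have positive numbers $q_j\ge(H_\lambda)_{jj}$ with sum $Q$. The constant choice $q_j=\kappa^2/(m\lambda)$ is always allowed, and sharper estimates can be computed as in [18].

*Proposition 1:* Fix the inputs. Let $0<\varepsilon\le1/2$ and

$$p\ge3(Q+1)\varepsilon^{-2}\log\big(m(1+\kappa^2/\lambda)^2/\varepsilon\big).$$

Let $B$ have $p$ independent columns, each equal to $\sqrt{Q/(pq_j)}\,A\mathbf e_j$ with probability $q_j/Q$. Draw a set $J$ of these columns with probability proportional to $\det(B_J^TB_J)$, and let $S$ be the corresponding set of centers. Then

$$E\mathcal R(P_S)\le(2+5\varepsilon)\mathcal R(H_\lambda),\qquad E|S|\le2D(\lambda).$$

This procedure needs $mp$ kernel evaluations and $O(mp^2+p^3)$ further operations.

## IV. Related Work and Discussion

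The closest comparison theorem is due to Dhillon, Foster, Kakade, and Ungar [8]. They showed that least squares on the leading *principal components* has at most four times the fixed-design risk of ridge regression. Theorem 2 attains the same constant with *columns* of the kernel matrix. A principal component generally involves all $m$ translates, so only the column version gives a short predictor. By Theorem 3, our result cannot be obtained by matching principal component regression and then invoking [8].

Comparisons on individual problems have recently been extended to random design. Wu *et al.* [23] proved that gradient descent is within a constant factor of ridge regression for well-specified linear models whose whitened covariates have independent sub-Gaussian entries, under symmetry and signal-to-noise conditions. Kim *et al.* [11] proved that principal component regression dominates monotone spectral filters. These results compare spectral algorithms with one another. Theorem 4 concerns a nonspectral estimator, allows arbitrary inputs and $f_\rho\notin\mathcal H_K$, and has an asymptotically sharp constant.

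For Nyström regularization, Bach [2] and El Alaoui and Mahoney [1] obtained a $1+\varepsilon$ comparison with RLS in fixed design, and Rudi, Camoriano, and Rosasco [20] obtained optimal rates in random design. These guarantees keep the penalty and ask for at least the effective dimension times a logarithm in centers. It is asked in [1] whether the effective dimension $\operatorname{tr}H_\lambda$ is a lower bound. At constant-factor accuracy it is not, since $D(\lambda)$ can be smaller than $\operatorname{tr}H_\lambda$ by any factor.

Determinantal choices of Nyström centers were analyzed in [9] and [13], again with the penalty. Those works sample by principal minors of $\mathbf K$. The law (3) uses principal minors of $\mathbf K^2$, which is what aligns the expected projector with both the squared bias and the variance of RLS. Determinantal column selection for unpenalized linear regression appears in [4], with bounds in terms of the norm of the target.

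Several tools are borrowed. The identities in Lemma 1 are known [6], [9], [19]. Lemma 2 is a restricted invertibility statement, proved by the barrier method of [3] and [21]; see [5] for the use of that method in column selection. Both lemmas are proved below for completeness. The leave-one-out analysis of clipped least squares comes from [10] and [17], and the exchangeability and convexity arguments for RLS are in the spirit of [16]. Here the centers depend on the sample, so deleting a point also changes their law. The change of measure (17) handles this.

## V. Extremal Examples

No experiments are reported. The following examples can be computed exactly.

### A. Orthogonal Features

Let $\mathbf K=I$, as for a compactly supported radial kernel and well-separated inputs. Let $f_\rho(x_i)=\sigma$, and let $\epsilon_i=\pm\sigma$ with equal probabilities. The fitted value of LSF at $x_i$ is $0$ or $y_i$, so it lies in $\{0,2\sigma\}$. Its squared error is $\sigma^2$, however $S$ is chosen. RLS with $m\lambda=1$ returns $y_i/2$ and has risk $\sigma^2/2$. Hence the constant in Theorem 1 is optimal.

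For general $\lambda$, we have $A=tI$ with $t=1/(m\lambda)$. If $S$ omits an index $j$, then (7) with $\mathbf f=\mathbf e_j$ requires $1/(1+t)\ge\alpha^{-1/2}$. If $S$ omits nothing, then (7) requires $t/(1+t)\ge\beta^{-1/2}$. When $\alpha^{-1/2}+\beta^{-1/2}>1$, some $t$ violates both. At $t=1$, the risk ratio tends to 4 along large multiples of $\mathbf e_j$ in the first case, and equals 4 at $\mathbf f=0$ in the second. This proves the optimality claims of Theorem 2.

### B. The Constant Kernel

In random design, let $K\equiv1$, $\lambda=1$, $y=\sigma/\sqrt m\pm\sigma$ with equal probabilities, and $M=2\sigma$. LSF returns either zero or the sample mean, and both have expected squared error $\sigma^2/m$. RLS returns half the sample mean and has expected squared error $\sigma^2/(2m)$. The ratio is 2 for every selection that ignores the outputs, while the right side of (10) tends to 2.

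### C. The Gaussian Kernel on a Simplex

Let the inputs be the vertices of a regular simplex, and let $\mathbf 1$ be the all-ones vector. The Gaussian kernel gives $\mathbf K=(1-a)I+a\mathbf 1\mathbf 1^T$, where $a\in(0,1)$ is set by the width. For any $0<s<t$, we can thus choose the width and $\lambda$ so that

$$A=t\,uu^T+s(I-uu^T),\qquad u=\mathbf 1/\sqrt m.$$

Take $\mathbf f=\sqrt\theta\,\mathbf 1$ and $\sigma=1$. By symmetry, $P_Su$ is a multiple of $A\mathbf 1_S$, where $\mathbf 1_S$ is the indicator vector of $S$. If $|S|=n$, the components of $A\mathbf 1_S$ along $u$ and orthogonal to $u$ have squared norms $t^2n^2/m$ and $s^2n(m-n)/m$. With $x=n/m$ and $\tau=s/t$, it follows that

$$\mathcal R(P_S)=\theta\,\frac{\tau^2(1-x)}{x+\tau^2(1-x)}+x.$$

The denominator lies in $[\tau^2,1]$, so the fraction is at least $\tau^2(1-x)$ and at least $1-x/\tau^2$. Therefore, for every $S$,

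$$\mathcal R(P_S)\ge1\ \text{ if }\theta=\tau^{-2},\qquad\mathcal R(P_S)\ge\tau^2\ \text{ if }\theta=\tau^2.\tag{11}$$

On the other hand, for every filter $g$,

$$\mathcal R(g(A))\to\theta(1-g(t))^2+g(s)^2\qquad\text{as }m\to\infty.\tag{12}$$

### D. Uniformly Drawn Centers

Let $\mathbf K=\operatorname{diag}(1,\tau^2,\dots,\tau^2)$, $m\lambda=\tau$, and $\mathbf f=\sigma\sqrt m\,\mathbf e_1$. The risk of RLS tends to $\sigma^2/m$ as $\tau\to0$. A uniformly drawn set of $n$ centers has expected risk $\sigma^2(1-n/m)+\sigma^2n/m=\sigma^2$ for every $n$. Uniform sampling can therefore lose a factor arbitrarily close to $m$.

## VI. Conclusion

Deleting the penalty from RLS costs a factor of at most 2 in fixed-design risk when the centers are volume sampled, and at most 4 when they are chosen deterministically. Neither constant can be improved, and no essentially stronger spectral algorithm can be matched in this way.

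Some questions remain. We do not know the best constant in Corollary 1. The guarantees for Algorithm 2 and Proposition 1 are for fixed design, and Theorem 4 holds in expectation only.

## Appendix A: Two Lemmas

*Lemma 1:* Let $B$ be a real $m\times p$ matrix and $G_S=B_S^TB_S$. Then $\nu(S)=\det G_S/\det(I+B^TB)$ is a probability law on the subsets of $\{1,\dots,p\}$. Under this law:

1. $E[b_S^TG_S^{-1}b_S]\le b^T(I+B^TB)^{-1}b$ for every $b\in\mathbb R^p$, where $b_S$ is the subvector indexed by $S$.
2. The projector onto the range of $B_S$ has expectation $I-(I+BB^T)^{-1}$.
3. $\operatorname{Prob}\{j\notin S\}=[(I+B^TB)^{-1}]_{jj}$.

*Proof:* The principal minors of a square matrix $L$ sum to $\det(I+L)$. Taking $L=B^TB$ gives the normalization. Deleting row and column $j$ of $L$ and using Cramer's rule gives 3).

Now take $L=B^TB+tbb^T$ and differentiate at $t=0$:

$$\sum_Sb_S^T\operatorname{adj}(G_S)\,b_S=\det(I+B^TB)\;b^T(I+B^TB)^{-1}b.$$

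The terms with singular $G_S$ are nonnegative, which gives 1). If $b=B^Tu$, these terms vanish, because $b_S$ lies in the range of $G_S$ and $\operatorname{adj}(G_S)G_S=0$. Hence $E[B_SG_S^{-1}B_S^T]=B(I+B^TB)^{-1}B^T$, which is 2). ∎

*Lemma 2:* Let $F$ be a real $m\times m$ matrix with $\operatorname{tr}FF^T<1$. Step 2 of Algorithm 2, started from $W=FF^T$, is well defined. It produces a set $S$ with $|S|\le n$ such that

$$(n+1)\|Fw\|^2\le\|w\|^2\quad\text{whenever }(Fw)_j=0\text{ for all }j\in S.$$

*Proof:* Let $S_k$ and $W_k$ be the set and the matrix after $k$ rounds. Put

$$U_k=\{w:(Fw)_j=0\text{ for }j\in S_k\},\qquad\psi_k(w)=\|w\|^2-k\|Fw\|^2.$$

We show by induction that $\psi_k$ is positive definite on $U_k$, that $\operatorname{tr}W_k<1$, and that $W_k=F_kF_k^*$. Here $F_k$ is $F$ regarded as a map from the Euclidean space $(U_k,\psi_k)$ to $\mathbb R^m$. The case $k=0$ is the hypothesis.

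Since $\|F_k\|<1$, the form $\psi_{k+1}=\psi_k-\|F\cdot\|^2$ is positive definite on $U_k$. With respect to this form, the adjoint of $F|_{U_k}$ is $(I-F_k^*F_k)^{-1}F_k^*$. The functionals $w\mapsto(Fw)_l$ on $(U_k,\psi_{k+1})$ therefore have Gram matrix

$$F_k(I-F_k^*F_k)^{-1}F_k^*=W_k(I-W_k)^{-1}=Z.$$

If $Z=0$, then $F$ vanishes on $U_k$ and the lemma holds. Otherwise, restrict the functionals to the kernel of the chosen $j$th one. This projects their representers orthogonally to the $j$th representer, so their Gram matrix becomes $W_{k+1}$. By the choice of $j$,

$$\operatorname{tr}W_{k+1}=\operatorname{tr}Z-\frac{(Z^2)_{jj}}{Z_{jj}}\le\operatorname{tr}Z-\frac{\operatorname{tr}Z^2}{\operatorname{tr}Z}.$$

Let $\omega_l$ be the eigenvalues of $W_k$ and $\zeta_l=\omega_l/(1-\omega_l)$ those of $Z$. Put $\Delta=\operatorname{tr}Z-\operatorname{tr}W_k=\sum_l\omega_l\zeta_l$. Since $\sum_l\omega_l<1$, the Cauchy–Schwarz inequality gives

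$$\Delta\operatorname{tr}Z=\Delta\sum_l\omega_l+\Delta^2\le\sum_l\omega_l\zeta_l+\sum_l\omega_l\zeta_l^2=\sum_l\zeta_l^2 .$$

Thus $\operatorname{tr}W_{k+1}\le\operatorname{tr}Z-\Delta=\operatorname{tr}W_k$, which completes the induction. Finally, $\|F_n\|<1$ shows that $\psi_{n+1}\ge0$ on $U_n$. ∎

## Appendix B: Proofs of the Fixed-Design Results

With $c_*=(1+\sqrt2)/2$, we have for all $t\ge0$

$$(1+t)^2\le2(1+t^2),\qquad\max\{1,t\}\,(1+t)\le c_*(1+t^2).\tag{13}$$

*Proof of Theorem 1:* Lemma 1 with $B=A$, together with (13), gives

$$E(I-P_S)=(I+A^2)^{-1}\preceq2(I-H_\lambda)^2,\qquad EP_S=A^2(I+A^2)^{-1}\preceq2H_\lambda^2.\tag{14}$$

Since $P_S$ is a projector, $m\mathcal R(P_S)=\mathbf f^T(I-P_S)\mathbf f+\sigma^2\operatorname{tr}P_S$. Also, $\operatorname{tr}P_S=|S|$ almost surely. This proves (5). As $\nu^\lambda$ is a mixture of the laws $\nu_n$, (6) follows. Optimality was shown in Section V-A. ∎

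*Proof of Theorem 2:* Apply Lemma 2 to $F=\sqrt{\beta/(n+1)}\,H_\lambda$, which is allowed because $\beta D(\lambda)<n+1$. Then $|S|\le\beta D(\lambda)$.

Given $\mathbf f$, put $u=(I-P_S)\mathbf f$ and $w=(I+A)u$. Since $u$ is orthogonal to the columns of $A_S$, the vector $H_\lambda w=Au$ vanishes on $S$. Lemma 2 gives $\|H_\lambda w\|\le\beta^{-1/2}\|w\|$, and hence

$$\|u\|=\|w-H_\lambda w\|\ge(1-\beta^{-1/2})\|w\|\ge\alpha^{-1/2}\|w\|.$$

It follows that

$$\|u\|^2=u^T\mathbf f=w^T(I-H_\lambda)\mathbf f\le\sqrt\alpha\,\|u\|\,\|(I-H_\lambda)\mathbf f\|.$$

This is (7). Inequality (8) follows from (4) and $\operatorname{tr}P_S\le|S|$. Optimality was shown in Section V-A. ∎

*Proof of Corollary 1:* Assume $\mathbf K\ne0$. The function $D$ decreases continuously from $\operatorname{rank}\mathbf K$ to 0. Let $k^*$ be the least integer with $2^{k^*}\ge\operatorname{rank}\mathbf K$.

For each integer $k<k^*$, define $\lambda_k$ by $D(\lambda_k)=2^k$, and let $S_k$ satisfy (7) at $\lambda_k$ with $\alpha=9$ and $\beta=9/4$. These sets are empty for $k\le-2$. Let $S_{k^*}$ index a basis of the range of $\mathbf K$. List $S_{-1},S_0,\dots,S_{k^*}$ without repetitions, followed by the remaining inputs.

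Given $\lambda$, choose $k\le k^*$ with $2^{k-1}<D(\lambda)\le2^k$, and put $S=\bigcup_{l\le k}S_l$. Then $|S|\le\frac94\,2^{k+1}<9D(\lambda)$. If $k<k^*$, then $\lambda_k\le\lambda$, so

$$\|(I-P_S)\mathbf f\|^2\le9\|(I-H_{\lambda_k})\mathbf f\|^2\le9\|(I-H_\lambda)\mathbf f\|^2.$$

If $k=k^*$, then $I-P_S$ projects onto the null space of $\mathbf K$, so $I-P_S\preceq(I-H_\lambda)^2$. Now use (4). ∎

*Proof of Theorem 3:* Diagonalizing $A$ in (4) shows that 2) implies 3). By Theorem 1, 3) implies 1).

Assume 1), with $C\ge2$. By (11) and (12), for all $0<s<t$,

$$1\le C\Big[\frac{t^2}{s^2}(1-g(t))^2+g(s)^2\Big],\qquad1\le C\Big[(1-g(t))^2+\frac{t^2}{s^2}g(s)^2\Big].\tag{15}$$

Choose $s_0>0$ such that $Cg^2\le1/2$ on $(0,s_0]$. On that interval, $|1-g|\ge1/2$. For $t>s_0$, the first inequality of (15) gives $|1-g(t)|\ge s_0/(\sqrt{2C}\,t)$.

Likewise, choose $t_0$ such that $C(1-g)^2\le1/2$ on $[t_0,\infty)$. There $|g|\ge1/2$. For $s<t_0$, the second inequality gives $|g(s)|\ge s/(\sqrt{2C}\,t_0)$. These four bounds yield 2). ∎

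*Proof of Proposition 1:* We use the matrix Chernoff bound [22]: if $X_l$ are independent positive semidefinite $m\times m$ matrices with $\|X_l\|\le R$ and $\sum_lEX_l=I$, then $\sum_lX_l\succeq(1-\varepsilon)I$ except with probability at most $me^{-\varepsilon^2/(2R)}$.

Let $b_l$ be the columns of $B$, and put $X_l=(I+A^2)^{-1/2}(b_lb_l^T+I/p)(I+A^2)^{-1/2}$. Since $EBB^T=A^2$, their expectations sum to $I$. By (13), $[A^2(I+A^2)^{-1}]_{jj}\le c_*q_j$, so we may take $R=(c_*Q+1)/p$. Thus, except with probability at most $\varepsilon(1+\kappa^2/\lambda)^{-2}$,

$$(I+BB^T)^{-1}\preceq(1-\varepsilon)^{-1}(I+A^2)^{-1}\preceq(2+4\varepsilon)(I+A)^{-2}.$$

Since $\|A\|\le\kappa^2/\lambda$, we always have $(I+BB^T)^{-1}\preceq I\preceq(1+\kappa^2/\lambda)^2(I+A)^{-2}$. Lemma 1 now gives $E(I-P_S)\preceq(2+5\varepsilon)(I-H_\lambda)^2$.

The map $T\mapsto\operatorname{tr}T(I+T)^{-1}$ is concave on positive operators, so $E|S|\le\operatorname{tr}A^2(I+A^2)^{-1}\le2D(\lambda)$. The claim follows from (4). ∎

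## Appendix C: Proof of Theorem 4

Write $E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2=\mathcal B+\mathcal V$. Here $\mathcal B$ is the expected squared error of RLS trained on the noiseless outputs $f_\rho(x_i)$, and $\mathcal V\ge0$ is the contribution of the noise.

Add an independent sample point, and put $N=m+1$. In this appendix,

$$A=\frac{(K(x_i,x_j))_{i,j=1}^N}{m\lambda},\qquad\mathbf f=(f_\rho(x_i))_{i=1}^N .$$

Let $A^{(i)}$ be $A$ without row and column $i$, and let $b_i$ be column $i$ without its diagonal entry. Let $\nu$ and $\nu^{(i)}$ be the laws (3) built from $A$ and $A^{(i)}$. For $S$ with $\nu(S)>0$, let $P_S$ project onto the range of $A_S$, and put

$$h_i=(P_S)_{ii},\qquad r=(I-P_S)\mathbf f,\qquad\bar h_i=[A^2(I+A^2)^{-1}]_{ii}.$$

By Lemma 1, $E_\nu h_i=\nu\{i\in S\}=\bar h_i$.

*Step 1 (Two averages):* By block inversion, the $i$th entry of $(I+A)^{-1}\mathbf f$ is $[(I+A)^{-1}]_{ii}$ times the residual at $x_i$ of noiseless RLS trained on the other $m$ points. This factor lies in $(0,1]$. Exchangeability therefore gives $E\|(I+A)^{-1}\mathbf f\|^2\le N\mathcal B$.

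The nonzero eigenvalues of $A$ are those of $(m\lambda)^{-1}\sum_iK_{x_i}\otimes K_{x_i}$, whose mean is $NL_K/(m\lambda)$. Using (14) and the concavity of $T\mapsto\operatorname{tr}T(I+T)^{-1}$, we obtain

$$\frac1NE\,E_\nu\|r\|^2\le2\mathcal B,\qquad\frac1NE\operatorname{tr}A(I+A)^{-1}\le\frac{\mathcal N(\lambda)}m.\tag{16}$$

By (13), it follows that $N^{-1}E\sum_i\bar h_i\le c_*\mathcal N(\lambda)/m$. The same argument on $m$ points bounds the expected number of centers by $c_*\mathcal N(\lambda)\le\frac54\mathcal N(\lambda)$.

*Step 2 (Change of measure):* Let $i\notin S$. Deleting row $i$ from $A_S$ gives $A_S^{(i)}$ and multiplies the Gram determinant by $1-h_i$. Hence

$$\gamma_i\,\nu^{(i)}(S)=(1-h_i)\,\nu(S),\qquad\gamma_i=\frac{\det(I+(A^{(i)})^2)}{\det(I+A^2)},\tag{17}$$

where both sides are zero if $\nu(S)=0$. Summing over all $S$ that omit $i$ yields

$$1-2\bar h_i\le\gamma_i\le1.\tag{18}$$

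Suppose that $\nu^{(i)}(S)>0$, and train LSF with centers $S$ on the points other than $i$. Its prediction at $x_i$ is linear in the outputs. Let $\xi_i$ be $f_\rho(x_i)$ minus the conditional mean of this prediction, and let $v_i$ be the squared norm of its weight vector. The leave-one-out formulas for ordinary least squares give

$$v_i=(b_i)_S^T\big((A_S^{(i)})^TA_S^{(i)}\big)^{-1}(b_i)_S=\frac{h_i}{1-h_i},\qquad r_i=(1-h_i)\xi_i.\tag{19}$$

Let $\ell_i$ be the mean squared error of the clipped prediction, given the inputs and $S$. If the conditional variance of $y$ is at most $\bar\sigma^2$, then

$$\ell_i\le\min\{4M^2,\ \xi_i^2+\bar\sigma^2v_i\}.\tag{20}$$

By exchangeability,

$$E\|\pi_Mf_{\mathbf z,S}-f_\rho\|_\rho^2=\frac1NE\sum_iE_{\nu^{(i)}}\ell_i.\tag{21}$$

*Step 3 (Proof of (9)):* Take $\bar\sigma=M$. By (19) and (20),

$$(1-h_i)\ell_i=(1-h_i)^2\ell_i+h_i(1-h_i)\ell_i\le r_i^2+5M^2h_i.$$

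Together with (17) and (18), this gives

$$E_{\nu^{(i)}}\ell_i\le\gamma_iE_{\nu^{(i)}}\ell_i+8M^2\bar h_i\le E_\nu r_i^2+13M^2\bar h_i.$$

Insert this into (21) and use Step 1. Since $13c_*<16$, (9) follows.

*Step 4 (The first bound in (10)):* From now on, the conditional variance equals $\sigma^2$. Put $w_i=\min\{2M,|\xi_i|\}$, so that $\ell_i\le w_i^2+\sigma^2v_i$. By Lemma 1 and (13),

$$E_{\nu^{(i)}}v_i\le b_i^T\big(I+(A^{(i)})^2\big)^{-1}b_i\le2\|(I+A^{(i)})^{-1}b_i\|^2.$$

The vector in the last norm is the weight vector of RLS at $x_i$. Hence

$$\sigma^2E\,E_{\nu^{(i)}}v_i\le2\mathcal V.\tag{22}$$

Write $A=\Phi^T\Phi$, where the columns $\phi_j$ of $\Phi$ satisfy $\|\phi_j\|^2\le\eta$. Let $\Gamma_i=\sum_{j\ne i}\phi_j\phi_j^T$ and $\iota=\sqrt{-1}$. Since $\det(I+A^2)=|\det(I+\iota\Phi\Phi^T)|^2$, the rank-one determinant formula gives

$$\gamma_i^{-1}=\big|1+\iota\,\phi_i^T(I+\iota\Gamma_i)^{-1}\phi_i\big|^2\le(1+\eta)^2.\tag{23}$$

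Now $w_i^2\le(1-h_i)\xi_i^2+4M^2v_i$. By (17), (19), and (23),

$$E_{\nu^{(i)}}[(1-h_i)\xi_i^2]\le(1+\eta)^2E_\nu r_i^2.$$

By (16) and (22), the quantity (21) is therefore at most $2(1+\eta)^2\mathcal B+2(1+4M^2/\sigma^2)\mathcal V$. This proves (10) with the first term of the minimum.

*Step 5 (Large leverages are rare):* Fix $S$ with $\nu(S)>0$, and put $G_S=A_S^TA_S$. Both $G_S$ and $\Phi_S^T\Phi_S$ are positive definite. Choose a basis $(c_k)$ of $\mathbb R^S$ such that the vectors $u_k=A_Sc_k$ are orthonormal and the vectors $\Phi_Sc_k$ are orthogonal, with squared norms $\beta_k$.

Then $h_i=\sum_ku_{k,i}^2$ and $u_{k,i}=\phi_i^T\Phi_Sc_k$. Bessel's inequality gives $\sum_ku_{k,i}^2/\beta_k\le\eta$, so $h_i^2\le\eta\sum_k\beta_ku_{k,i}^2$ by the Cauchy–Schwarz inequality. Summing over $i$,

$$\sum_ih_i^2\le\eta\sum_k\beta_k=\eta\operatorname{tr}\big(\Phi_SG_S^{-1}\Phi_S^T\big).$$

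Apply part 1) of Lemma 1 to each row of $\Phi$, and then use (13) and (16):

$$\frac1NE\,E_\nu\sum_ih_i^2\le\frac\eta NE\operatorname{tr}A(I+A^2)^{-1}\le\frac{c_*\eta\,\mathcal N(\lambda)}m.\tag{24}$$

Since $(1-h_i)w_i\le|r_i|$ and $w_i\le2M$, we have

$$(1-h_i)w_i^2=(1-h_i)^2w_i^2+h_i(1-h_i)w_i^2\le r_i^2+2Mh_i|r_i|.$$

Use (17) and (23) to pass from $\nu^{(i)}$ to $\nu$. Then apply the Cauchy–Schwarz inequality with (16) and (24), and add (22). Since $2c_*<4$, this yields

$$E\|\pi_Mf_{\mathbf z,S}-f_\rho\|_\rho^2\le2(1+\eta)^2\Big(\mathcal B+\mathcal V+2M\sqrt{\eta\,\mathcal B\,\mathcal N(\lambda)/m}\Big).\tag{25}$$

*Step 6 (A lower bound for the variance of RLS):* Let $R=(\sum_{j=2}^mK_{x_j}\otimes K_{x_j}+m\lambda)^{-1}$. By the Sherman–Morrison formula, the coefficient of $y_1$ in $f_{\mathbf z,\lambda}$ is

$$\frac{RK_{x_1}}{1+\langle K_{x_1},RK_{x_1}\rangle_K},$$

and the denominator is at most $1+\eta$. Since $R$ is independent of $x_1$ and $\|f\|_\rho=\|L_K^{1/2}f\|_K$ on $\mathcal H_K$,

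$$\mathcal V\ge\frac{m\sigma^2}{(1+\eta)^2}E\big\|L_K^{1/2}RL_K^{1/2}\big\|_{HS}^2.$$

Operator convexity of the inverse [15] gives $ER\succeq m^{-1}(L_K+\lambda)^{-1}$. The squared Hilbert–Schmidt norm is convex, and it is monotone on positive operators. Hence

$$\mathcal V\ge\frac{\sigma^2\mathcal N_2(\lambda)}{(1+\eta)^2m}.$$

Together with $2\sqrt{\mathcal B\mathcal V}\le\mathcal B+\mathcal V$, this gives

$$2\sqrt{\frac{\mathcal B\,\mathcal N(\lambda)}m}\le\frac{1+\eta}\sigma\sqrt{\frac{\mathcal N(\lambda)}{\mathcal N_2(\lambda)}}\,(\mathcal B+\mathcal V).$$

Substitution into (25) proves (10) with the second term of the minimum. ∎
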